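# On the worst-case mean squared error of q-entropy estimation in the high-dimensional normal model

Claude

*Autonomous unpublished manuscript*

## Summary

We consider minimum $q$-entropy estimation of the mean and covariance of a $p$-variate normal distribution when a fraction $\epsilon$ of the $n$ observations is arbitrary. A constraint excludes singular solutions. Ferrari & La Vecchia (2012) choose $q$ from an approximate bound on the mean squared error. We determine the worst-case mean squared error itself, as $p\to\infty$ and $n/p\to\infty$, with $p(1-q)$ fixed and $\epsilon$ below an explicit threshold. The formula is asymptotically exact when $\epsilon p$ is bounded, and gives the exact exponential rate when $\epsilon p\to\infty$. Among these tuning constants, $q=1-2/p$ is min-max as $\epsilon\to0$. For fixed $\epsilon\le0.26$ we find the min-max $q$, and show that no other nonrandom $q$ and no other root satisfying a regularity condition improves its rate.

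*Some key words*: Contamination; Diverging dimension; Maximum bias; Min-max tuning; $q$-entropy.

## 1. Introduction

Let $f_t$ be the density of $N_p(\nu,\Gamma)$, where $t=(\nu,\Gamma)$, and let $0<q<1$. Ferrari & La Vecchia (2012) estimate a normal mean and covariance by $(\hat\mu,\hat\Sigma)=(\hat\nu,\hat\Gamma/q)$, where $\hat t=(\hat\nu,\hat\Gamma)$ is a local maximizer of

$$S(t)=\sum_{i=1}^n f_t(X_i)^{1-q}.\tag{1}$$

For this and other families they select $q$ by minimizing

$$\epsilon^2\gamma_q^2+n^{-1}\operatorname{tr}(V_q)\exp(\epsilon\kappa_q),\tag{2}$$

which is their equation (7). Here $\gamma_q$ is the gross-error sensitivity, $V_q$ the asymptotic variance and $\kappa_q$ the change-of-variance sensitivity obtained from their Proposition 2. Expression (2) extrapolates derivatives at $\epsilon=0$ in the direction of a point mass. It leaves open whether point masses are least favourable, and for which $\epsilon$, $n$ and $p$ it describes the error.

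We answer these questions for the normal model in growing dimension. Suppose that $N=n-m$ observations are independent $N_p(\mu,\Sigma)$ vectors. The other $m=\epsilon n$, called outliers, are arbitrary and may depend on the normal ones. We measure error in the Fisher information norm and define

$$\ell=|\Sigma^{-1/2}(\hat\mu-\mu)|^2+\tfrac12\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2,\qquad R=\sup E(\ell),$$

where the supremum is over all ways of choosing the outliers. Sampling from a contaminated distribution is covered conditionally on the number of outliers. Some such restriction is needed, because otherwise the whole sample is arbitrary with positive probability.

Theorem 1 evaluates $R$, without truncating the loss, when $p\to\infty$, $n/p\to\infty$, $p(1-q)$ is fixed and $\epsilon$ is below a threshold. The number of parameters, $d=p(p+3)/2$, may exceed $n$. Theorem 2 gives the min-max choice of $q$. Earlier work is discussed in § 4, and the theorems are proved in the Appendix.

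## 2. Constrained estimation and two bias functions

Put $a=p(1-q)/2$ and

$$s_t(x)=(x-\nu)^\top\Gamma^{-1}(x-\nu),\qquad \phi_t(x)=e^{-as_t(x)/p},\qquad Z(t)=\frac1n\sum_{i=1}^n\phi_t(X_i).$$

Then $S(t)$ is proportional to $Z(t)(\det\Gamma)^{-a/p}$. Since $S$ is unbounded, a rule is needed to select a local maximum. Following the device of Kent & Tyler (1996), we let $\hat t$ be any maximizer of $S$ subject to

$$Z(t)\ge\zeta,\qquad \zeta=(1+a)\epsilon^*,\qquad \epsilon^*=(1+ae^{1+a})^{-1}.\tag{3}$$

This rule is affine equivariant and uses neither $\epsilon$ nor a preliminary estimator. Our results are expressed through two functions, $B$ and $L$.

Let $\chi(y)=y-1-\log y$ and $\psi(x)=x+(1-x)\log(1-x)$, with $\psi(1)=1$. For $0<b<1$, define

$$\Pi(b)=\max\left\{b,\ \sup_{0<x\le1}\frac{\chi(1-bx)}{\psi(x)}\right\},\qquad \Psi(b)=\Pi(b)e^{b/\Pi(b)}.$$

Since $Qe^{b/Q}$ decreases for $Q<b$ and increases for $Q>b$,

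$$\Psi(b)=\min\{Qe^{b/Q}:\ Q\psi(x)\ge\chi(1-bx)\text{ for all }0<x<1\}.\tag{4}$$

The ratio in $\Pi$ extends continuously to $x=0$ and increases with $b$, so $\Psi$ is continuous and strictly increasing. The numerator and denominator of this ratio are $\sum_{j\ge2}b^jx^j/j$ and $\sum_{j\ge2}x^j/\{j(j-1)\}$. If $b\le3^{-1/3}$, then $(j-1)b^j\le b$ for every $j$, and hence $\Psi(b)=eb$. Taking $x=1$ gives $\Psi(b)\ge\Pi(b)+b\ge-\log(1-b)$ for all $b$.

Thus $\Psi$ maps $(0,1)$ onto $(0,\infty)$. We set $B(0)=0$ and

$$B(k)=\frac b{1-b},\qquad\text{where }\Psi(b)=k.$$

The function $B$ is continuous and increasing, and

$$B(k)=\frac k{e-k}\quad(k\le3^{-1/3}e\approx1.88),\qquad B(k)\le e^k-1\quad(k\ge0).\tag{5}$$

Next, for $0\le\omega\le\omega^*(a)=e^{-1-a}/a$, let $v_\omega\in[1,1+1/a]$ solve $(v-1)e^{-av}=\omega$, and define

$$L(a,\omega)=(1+1/a)\log v_\omega-(v_\omega-1).$$

Differentiation gives

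$$\frac{\partial L}{\partial\omega}=\frac{e^{av_\omega}}{av_\omega},\qquad \frac{\partial L}{\partial a}=\frac{a(v_\omega-1)-\log v_\omega}{a^2}.\tag{6}$$

From now on $\omega=\epsilon/(1-\epsilon)$, so that $\omega\le\omega^*(a)$ means $\epsilon\le\epsilon^*$. When $\epsilon\to\epsilon_0$, we write $\omega_0$ for the limit of $\omega$.

## 3. Worst-case error and selection of q

### 3·1. *The maximal mean squared error*

**Theorem 1** (Worst-case mean squared error). *Let $q=1-2a/p$ with $a>0$ fixed. Suppose that $p\to\infty$, $n/p\to\infty$ and $\epsilon\to\epsilon_0$, where $0\le\epsilon_0<\min(\epsilon^*,1-\zeta e^a)$. Put $k=\epsilon pe^a/a$. For large $p$ the estimator defined by (3) exists almost surely. With probability tending to one it is a local maximizer of (1), whatever the outliers.*

*(i) If $\epsilon p$ is bounded, then*

$$R=\{1+o(1)\}\left\{\frac dn+\frac12B(k)^2\right\}.$$

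*(ii) If $\epsilon p\to\infty$, then*

$$R=\{1+o(1)\}\frac dn+\exp[\{2+o(1)\}\,pL(a,\omega)].$$

*Both formulae remain true if the supremum defining $R$ is restricted to outliers that coincide at one nonrandom point.*

If $a\ge1/(e-1)$, which includes all the min-max choices below, the condition on $\epsilon_0$ reduces to $\epsilon_0<\epsilon^*$. This threshold belongs to (1) and is not created by the constraint. For $\epsilon^*<\epsilon_0<1/2$, outliers placed at $\mu$ remove every root that is regular in the sense of § 3·3; see the proof of Proposition A2.

### 3·2. *Comparison with the infinitesimal approximation*

At $N_p(0,I)$ the influence function of $(\hat\mu,\hat\Sigma)$ is

$$q^{-p/2-2}e^{-a|x|^2/(qp)}\,(qx,\ xx^\top-qI).$$

In our norm it follows that $\epsilon^2\gamma_q^2\sim k^2/(2e^2)$ and $\operatorname{tr}(V_q)\sim d$. When $\epsilon p\to0$, Theorem 1 and (5) therefore give

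$$R\sim\epsilon^2\gamma_q^2+n^{-1}\operatorname{tr}(V_q),$$

with no restriction on $n\epsilon^2$.

For larger $\epsilon$, (2) need not be an upper bound. Let $n$ grow fast enough for the variance terms to be negligible. For $k\le1.88$, (2) is then asymptotically $(1-k/e)^2R$. For fixed $\epsilon$, it is of order $p^2$, while $R$ is exponential in $p$.

### 3·3. *The min-max tuning constant*

Call $t$ a root if it is a stationary point of (1). Fix any sequence $K=o(p)$. Call a root regular if

$$E_{(\mu,\Sigma)}\{l(X)^2\}\le K\,E_t\{l(X)^2\}$$

for every affine function $l$. An irregular root thus understates some second moment by a factor greater than $K$. By Lemma A3, the estimator in Theorem 1 is a regular root with probability tending to one, provided that $K$ exceeds a constant.

**Theorem 2** (Min-max tuning). *Let $p\to\infty$ and $n/p\to\infty$.*

*(i) Suppose that $\epsilon\to0$, and consider $q=1-2a/p$ with fixed $a>0$. If $\epsilon p$ is bounded, then $q=1-2/p$ minimizes $R$ asymptotically. For $\epsilon p\le3^{-1/3}$, the minimum is*

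$$\{1+o(1)\}\left\{\frac dn+\frac12\left(\frac{\epsilon p}{1-\epsilon p}\right)^2\right\}.$$

*If $\epsilon p\to\infty$, the same choice minimizes the exponent in Theorem 1(ii) asymptotically, and that exponent is $\{2e+o(1)\}\epsilon p$.*

*(ii) Suppose that $\epsilon\to\epsilon_0\in(0,0.26]$. Let $v_*$ be the unique solution in $(1,e)$ of*

$$(v-1)v^{-v/(v-1)}=\frac{\epsilon_0}{1-\epsilon_0},\tag{7}$$

*and put*

$$q_*=1-\frac{2\log v_*}{p(v_*-1)}.$$

*For $q=q_*$ we have $R=v_*^{2p+o(p)}$. Conversely, for every nonrandom sequence $q\in(0,1)$ there are nonrandom outliers such that, whatever the other observations, every regular root has $\ell\ge v_*^{2p-o(p)}$.*

The min-max value of $q$ does not depend on $n$. The converse in (ii) does not assume that $p(1-q)$ is bounded, and it covers every method of choosing among regular roots, including iteration from a preliminary estimator. Table 1 gives numerical values.

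Table 1. *Min-max tuning constant and the base $v_*$ of the worst-case error*

| $\epsilon_0$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 |
|---|---|---|---|---|---|---|
| $p(1-q_*)$ | 1.97 | 1.86 | 1.71 | 1.55 | 1.39 | 1.21 |
| $v_*$ | 1.03 | 1.15 | 1.35 | 1.62 | 2.00 | 2.56 |

## 4. Link with earlier work

### 4·1. *Mean squared error under contamination*

For the normal model, the recalibrated roots of (1) are those of Windham (1995), Jones et al. (2001) and Fujisawa & Eguchi (2008), with power $(1-q)/q$. Our theorems apply equally to these estimators, with the same rule for selecting a root.

The first-order form of (2) is classical in fixed dimension when $\epsilon=O(n^{-1/2})$ (Rieder, 1994). Ruckdeschel (2010) obtains higher-order expansions of the maximal mean squared error for monotone M-estimators of univariate location, also restricting the number of outliers. For related divergences, Roy et al. (2023) study breakdown points. Fujisawa et al. (2026) give finite-sample bounds for a generalized posterior, with model-dependent constants and a bias term governed by the overlap between model and contamination. Theorem 1 concerns only the normal family. In return it allows growing dimension and arbitrary, nonvanishing contamination, and it is sharp.

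### 4·2. *Maximum bias and dimension*

Yohai & Maronna (1990) and Adrover (1998) study the maximum bias of scatter functionals in fixed dimension. Adrover & Ruiz (2025) derive it for the deepest scatter matrix with known location. Comparing values of the objective function, as we do for Theorem 1(ii), is the standard route to maximum bias; see Martin et al. (1989) and, for constrained M-estimators of regression, Berrendero et al. (2007).

That redescending estimators can lose robustness as $p$ grows was shown by Rocke (1996); see also Maronna & Yohai (2017). Morales-Jimenez et al. (2015) describe monotone M-estimators of scatter when $p$ is proportional to $n$, for given outliers with bounded empirical second moment. To our knowledge, the formulae in Theorem 1 and the resulting min-max tuning constants are new.

The optimality in Theorem 2 is within the $q$-entropy family. Depth estimators attain squared error of order $p/n+\epsilon^2$ for the mean and, in operator norm, for the covariance (Chen et al., 2018).

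## Appendix

### A·1. *Notation and the normal observations*

By equivariance, take $\mu=0$ and $\Sigma=I$. The assumptions of Theorem 1 hold in §§ A·1–A·4, and $p$ is large. We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

Let $z=(1,x^\top)^\top$, $M=E_t(zz^\top)$ and $A=M^{-1}$. The map $t\mapsto M$ is a bijection onto the positive definite matrices with upper left entry one. We have $\det M=\det\Gamma$ and $s_t(x)=z^\top Az-1$, and the lower right block of $A$ is $\Gamma^{-1}$. With $w_i=\phi_t(X_i)/\{nZ(t)\}$, the roots are the solutions of

$$M=\sum_{i=1}^nw_iz_iz_i^\top.\tag{A1}$$

For an arbitrary positive definite $A$, put $s_A=z^\top Az-1$ and $\phi_A=e^{-as_A/p}$. Let $P_N$ denote the average over the normal observations, and set

$$Z_0(A)=P_N\phi_A,\qquad C(A)=P_N(\phi_Azz^\top)/Z_0(A),\qquad v(A)=\operatorname{tr}(A)/p.$$

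We use four standard facts. For the first three see Vershynin (2018), and for the last see Janson (1997, Ch. 5).

(F1) The empirical probabilities of half-spaces have uniform error $O_P\{(p/N)^{1/2}\}$.

(F2) The singular values of an $N\times p$ standard normal matrix lie within $p^{1/2}+x$ of $N^{1/2}$, with probability at least $1-2e^{-x^2/2}$.

(F3) If a set has standard normal measure at least $1/2$, its Euclidean $\rho$-neighbourhood has measure at least $1-e^{-\rho^2/2}$.

(F4) A polynomial $Y$ of degree at most four in normal variables satisfies $E(Y^4)\le9^4\{E(Y^2)\}^2$.

Let $\Delta_1$ be the supremum of $P_N\langle J,zz^\top-I\rangle^2$ over symmetric $J$ with $\|J\|_F=1$. Let $\Delta_2$ be the supremum, over unit vectors $u\in\mathbb R^p$, of the quadratic Wasserstein distance between $N(0,1)$ and the law of $u^\top x$ under $P_N$.

**Lemma A1.** *Put $\rho^2=N^{1/4}p^{3/4}$. For some nonrandom $\delta\to0$, the event $\mathcal E=\{\Delta_1\le\delta p,\ \Delta_2\le\delta\}$ has probability at least $1-e^{-\rho^2/2}$.*

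*Proof.* Weak convergence and convergence of second moments imply Wasserstein convergence. Hence (F1) and (F2) give $\Delta_2=o_P(1)$.

The matrices $\xi_i=z_iz_i^\top-I$ are centred. Their covariance operator $\mathcal C$ has norm at most 2 and rank $d$. The largest eigenvalue of their Gram matrix is $N\Delta_1$, and its largest diagonal entry is $O_P\{(p+\log N)^2\}$. Let $G$ be its off-diagonal part, and expand $E\operatorname{tr}(G^4)$.

A term with four distinct indices equals $\operatorname{tr}(\mathcal C^4)=O(p^2)$. There are at most $2N^3$ other nonzero terms. By Hölder's inequality and (F4), each is at most $E(G_{12}^4)\le9^4\{\operatorname{tr}(\mathcal C^2)\}^2=O(p^4)$. Therefore

$$\Delta_1=O_P\{(p+\log N)^2/N+p^{1/2}+pN^{-1/4}\}=o_P(p).$$

There is thus a set of samples, of probability at least $1/2$, on which $\Delta_1=o(p)$, $\Delta_2=o(1)$ and $\max_i|z_i|^2=O(p+\log N)$ uniformly. Moving such a sample a distance $\rho$ in $\mathbb R^{Np}$ changes $\Delta_2$ by at most $\rho N^{-1/2}$. It changes

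$$(N\Delta_1)^{1/2}=\sup_{|c|=1}\Big\|\sum_ic_i\xi_i\Big\|_F$$

by at most $\rho(2\max_i|z_i|+\rho)$. Since $p+\log N=o(\rho^2)$ and $\rho^2=o\{(Np)^{1/2}\}$, the result follows from (F3). □

On $\mathcal E$, the symbols $o$ and $O$ denote nonrandom bounds, uniform over samples, outliers and maximizers. To prove such bounds it suffices to consider an arbitrary sequence of these objects, and we may pass to subsequences.

**Lemma A2.** *On $\mathcal E$, uniformly over positive definite $A,A'$ of bounded operator norm, and with $v=v(A)$,*

$$Z_0(A)=e^{-av}+o(1),\qquad P_N(\phi_As_A)/p=ve^{-av}+o(1),$$

$$\|C(A)-I\|=o(1),\qquad \|C(A)-C(A')\|_F=o(\|A-A'\|_F).$$

*Proof.* We have $P_N(z^\top Az/p-v)^2\le\Delta_1\|A\|_F^2/p^2=o(1)$. The first two assertions follow because $e^{-ax}$ and $xe^{-ax}$ are Lipschitz on $[-1,\infty)$. Moreover, $\phi_A/Z_0(A)$ is bounded and tends to one in $L_2(P_N)$.

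For a unit vector $u\in\mathbb R^{p+1}$, couple $u^\top z$ under $P_N$ with a normal variable $Y$ at $L_2$-distance at most $\delta$, where $E(Y^2)=1$ and $E(Y^4)\le3$. The Cauchy–Schwarz inequality gives $u^\top C(A)u=1+o(1)$, uniformly in $u$.

Finally, the derivative of $C$ is $-a/p$ times the covariance operator of $zz^\top$ under the weights $\phi_A/Z_0(A)$. Its norm is $O(\Delta_1/p)=o(1)$. Integrating from $A'$ to $A$ gives the last assertion. □

### A·2. *Existence of the estimator*

We first show that

$$y\log\{(1-\epsilon_0)/y\}>a\zeta\qquad(\zeta-\epsilon_0\le y\le\zeta).\tag{A2}$$

By concavity it suffices to check the endpoints. At $y=\zeta$, the inequality says that $\epsilon_0<1-\zeta e^a$. At $y=\zeta-\epsilon_0$, the left side is strictly decreasing in $\epsilon_0$ and equals $a\zeta$ at $\epsilon_0=\epsilon^*$.

**Lemma A3.** *The estimator exists almost surely, and $E(\ell\,1_{\mathcal E^c})=o(1/n)$ uniformly over the outliers. On $\mathcal E$, every maximizer has $\|A\|=O(1)$ and $Z(\hat t)>\zeta$.*

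*Proof.* For a unit vector $u\in\mathbb R^{p+1}$, the variable $u^\top z$ is normal with second moment one. Its density is at most one on $[-1/2,1/2]$. To see this, treat separately standard deviations above and below $1/2$; in the second case the mean exceeds $3^{1/2}/2$ in absolute value. Thus

$$\operatorname{pr}(|u^\top z|\le x)\le2x\qquad(0<x\le1/2).\tag{A3}$$

Fix $c>0$ with $\zeta-\epsilon\ge5c$. Let $\eta$ be the largest number in $[0,1]$ such that $P_N(|u^\top z|<\eta)\le2c$ for all unit $u$, and put $\bar M=P_N(zz^\top)$.

Suppose that $\eta<x\le c$ and $\|\bar M\|\le1/x$. By Chebyshev's inequality, any $x^2$-net of the unit sphere then contains a $u$ with $P_N(|u^\top z|<2x)\ge c$. There is such a net with at most $(3/x^2)^{p+1}$ points. By (F2) and (A3), for all $x$ below a small constant,

$$\operatorname{pr}(\eta<x)\le2e^{-N/(8x)}+(3/x^2)^{p+1}2^N(4x)^{cN}\le x^{cN/2}.$$

Hence $\eta>0$ almost surely and $E(\eta^{-16p})\le e^{O(p)}$.

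Every feasible $t$ has $Z_0(A)\ge5c$. If $A$ has eigenvalues $\alpha_j$ and eigenvectors $u_j$, then

$$z^\top Az\ge\eta^2\sum_j\alpha_j1(|u_j^\top z|\ge\eta).$$

Markov's inequality gives $P_N\{z^\top Az<\eta^2\operatorname{tr}(A)/2\}\le4c$. Since $\phi_t\le1$, it follows that $\operatorname{tr}(A)=O(p/\eta^2)$.

The parameter $\bar t$ with moment matrix $\bar M$ is feasible, because Jensen's inequality gives $Z(\bar t)\ge(1-\epsilon)e^{-a}>\zeta$. As $Z\le1$, any $t$ with $S(t)\ge S(\bar t)$ has $\det M\le\zeta^{-p/a}\det\bar M$. The bounds on $\operatorname{tr}(A)$ and $\det M$ confine the maximization to a compact set, so a maximizer exists. It satisfies

$$\|M\|\le\{\operatorname{tr}(A)/p\}^p\det M\le e^{O(p)}\eta^{-2p}\det\bar M.$$

By Hadamard's inequality, $\det\bar M$ is at most a product of $p$ independent chi-squared variables on $N$ degrees of freedom, each divided by $N$. Its eighth moment is therefore at most $e^{O(p)}$. Since $\ell=O(p\|M\|^2)$, we obtain $E(\ell^2)\le e^{O(p)}$ and

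$$E(\ell\,1_{\mathcal E^c})\le e^{O(p)-\rho^2/4}=o(1/n).$$

On $\mathcal E$, (A3) gives $P_N(|u^\top z|\le x)\le4x+\delta^2/x^2$ for $x\le1/4$, so $\eta$ is bounded away from zero. The gradient of $Z$ is nonzero, since multiplying $\Gamma$ by a scalar has a positive derivative. By the Lagrange conditions, for some $\lambda\ge0$,

$$\hat\nu=\sum_iw_iX_i,\qquad \hat\Gamma=(1+\lambda)\sum_iw_i(X_i-\hat\nu)(X_i-\hat\nu)^\top.$$

Thus $u^\top Mu\ge\sum_iw_i(u^\top z_i)^2\ge3c(1-\epsilon)\eta^2$ for every unit $u$, and $\|A\|=O(1)$. We also have $\sum_iw_is_{\hat t}(X_i)\le p$.

Suppose that $Z(\hat t)=\zeta$ along a subsequence, and let $y\in[\zeta-\epsilon_0,\zeta]$ be a limit point of $(1-\epsilon)Z_0(A)$. Drop the outliers from the last sum and apply Lemma A2. This gives $y\log\{(1-\epsilon_0)/y\}\le a\zeta$, contrary to (A2). □

### A·3. *The displacement caused by the outliers*

We work on $\mathcal E$. Let $t_0$ be the estimator computed from the normal observations alone, with matrices $M_0$ and $A_0$. Lemmas A2 and A3, applied with $m=0$, give $M_0=C(A_0)$ and $\|M_0-I\|=o(1)$.

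For the full sample, let $\pi$ be the total weight of the outliers at $\hat t$, and let $H$ be their contribution to (A1). Then $H$ is positive semidefinite and

$$M=(1-\pi)C(A)+H.\tag{A4}$$

**Proposition A1.** *On $\mathcal E$, the following statements hold at $\hat t$.*

*(i) If $k$ is bounded, then $\pi=O(k/p)$, $\operatorname{tr}(H)=O(k)$, $\|M-M_0-H\|_F=o(k)$ and $\|H\|_F\le\{1+o(1)\}B(k)$. For a suitable nonrandom point mass, $\|H\|_F=\{1+o(1)\}B(k)$.*

*(ii) If $k\to\infty$, then $\|M\|$ and $\|M-M_0\|_F$ are at most $e^{pL+o(k)}$, where $L=L(a,\omega)$. One nonrandom point mass gives $\|\hat\Gamma\|\ge e^{pL-o(k)}$, and another gives $\|M-M_0\|_F=o(1)$.*

By (6), $pL$ and $k$ have the same order.

*Proof.* Apply the affine map that sends $t_0$ to $(0,I)$. It acts on $z$ through a matrix within $o(1)$ of $I$ in operator norm. It therefore preserves Lemma A2, and changes the norms and traces in the statement by factors $1+o(1)$. The same is true of $|y|$ when $|y|\to\infty$. We may thus assume that $M_0=I=C(I)$.

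*Step 1: expansion of the objective.* Write $Y_1,\ldots,Y_m$ for the outliers and $S_0$ for the part of (1) due to the normal observations. Define

$$F(t)=\frac pa\log\frac{S(t)}{S_0(t_0)},\qquad \beta(t)=\frac1N\sum_{j=1}^m\phi_t(Y_j)\le\omega,\qquad D(t)=\operatorname{tr}(A-I)-\log\det A.$$

The gradient of $(p/a)\log Z_0$ is $-C$. For bounded $\|A\|$, Lemma A2 gives

$$\frac pa\log\frac{Z_0(A)}{Z_0(I)}=-\operatorname{tr}(A-I)+o(\|A-I\|_F^2).$$

Also $\|A-I\|_F^2=O\{D(t)\}$, because $D$ is the sum of $\chi$ over the eigenvalues of $A$. Consequently, with $v=v(A)$,

$$F(t)=-\{1+o(1)\}D(t)+\{1+o(1)\}\frac pa\log\{1+\beta(t)e^{av}\}.\tag{A5}$$

The point $t_0$ is feasible, so $F(\hat t)\ge F(t_0)\ge0$. The arithmetic-geometric mean inequality gives $\det A\le v^p/\|M\|$. Hence, at $\hat t$,

$$\log\|M\|+p\chi(v)-1\le D(\hat t)\le\frac pa\log(1+\omega e^{av})+o(k)=O(k).\tag{A6}$$

*Step 2: the case $k\to\infty$.* Put

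$$g(v)=a^{-1}\log(1+\omega e^{av})-\chi(v),\qquad \bar v=a^{-1}\log\frac{1-\epsilon_0}{\zeta-\epsilon_0}.$$

Feasibility and Lemma A2 give $v\le\bar v+o(1)$ at $\hat t$. The derivative $g'(v)$ has the sign of the convex function $1+\omega e^{av}-v$, whose first zero is $v_\omega$. Inequality (A2) at $y=\zeta-\epsilon_0$ says that $1+\omega_0e^{a\bar v}<\bar v$. Hence $\lim v_\omega<\bar v$, and $g(v)\le g(v_\omega)=L$ for $v\le\bar v+o(1)$.

Now (A6) gives $\|M\|\le e^{pL+o(k)}$. The same bound holds for $\|M-I\|_F$, which is at most $\|M\|\,\|A-I\|_F=O(k^{1/2}\|M\|)$.

For the lower bound, fix $0<\theta<1$ and place all outliers at a point $y$ with $|y|^2\sim pe^{\theta pL}$. Let $t'$ have mean zero, variance $ke^{\theta pL}$ along $y$, and variance $1/v_\omega$ in the orthogonal directions. Then

$$\beta(t')\sim\omega,\qquad v(A')=v_\omega+o(1),\qquad D(t')\le p\chi(v_\omega)+\theta pL+\log k.$$

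Since $\lim v_\omega<\bar v$, the point $t'$ is feasible. By (A5),

$$F(\hat t)\ge F(t')\ge(1-\theta)pL-o(k).$$

Applying (A5) at $\hat t$ shows that $\phi_{\hat t}(y)$ is bounded away from zero, so $s_{\hat t}(y)=O(p)$. As $s_{\hat t}(0)\le\|A\|=O(1)$, we get $y^\top\hat\Gamma^{-1}y=O(p)$. Thus $\|\hat\Gamma\|$ is at least a constant multiple of $e^{\theta pL}$. Now let $\theta$ tend slowly to one.

If instead $|y|\sim\exp(p^2)$, the upper bound on $\|M\|$ gives $p\beta(\hat t)=o(1)$. Then (A5) gives $D(\hat t)=o(1)$, and so $\|M-I\|_F=o(1)$. This proves (ii).

*Step 3: reduction when $k$ is bounded.* We may suppose that $m\ge1$ and $k\to k_0$. By (A6), $\|M\|=O(1)$ and $v\to1$. Hence $Z(\hat t)\to e^{-a}$ and $\pi=O(k/p)$. Write $\phi_j=\phi_{\hat t}(Y_j)$ and

$$k'=\frac{\epsilon p}{aZ(\hat t)}\sim k,\qquad Q=\frac{p\pi}a=\frac{k'}m\sum_j\phi_j.$$

By concavity,

$$\langle A,H\rangle=\pi+\frac{k'}m\sum_j\phi_j\log\frac1{\phi_j}\le\pi+Q\log\frac{k'}Q\le\pi+\frac{k'}e.\tag{A7}$$

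The first inequality is an equality for a point mass. It follows that $\operatorname{tr}(H)\le\|M\|\langle A,H\rangle=O(k)$. By (A4) and Lemma A2,

$$\|M-I-H\|_F\le o(\|M-I\|_F)+\pi(p+1)^{1/2},$$

so $\|M-I-H\|_F=o(k)$.

If $k_0=0$, then $\|M-I\|=o(1)$, and (A7) gives $\|H\|_F\le\operatorname{tr}(H)\le\{1+o(1)\}k/e$. Asymptotic equality holds for a point mass with $|y|^2\sim p/a$. By (5), this proves (i) when $k_0=0$.

*Step 4: the upper bound when $k_0>0$.* Any $t$ with $D(t)=O(1)$ has $\|A\|=O(1)$ and $v\to1$, and so is feasible. For such $t$, (A5) becomes

$$F(t)=-D(t)+\frac{k'}m\sum_j\phi_t(Y_j)+o(1).\tag{A8}$$

We compare $\hat t$ with fits that give the outliers less weight. For fixed $0<\tau<1$, let $t_\tau$ have moment matrix $(1-\tau\pi)I+\tau H$, with inverse $A_\tau$. This moment matrix is within $o(1)$ of $I+\tau H$ in Frobenius norm. The gradient $M^{-2}(M-I)$ of $D$ has bounded Frobenius norm between the two matrices. Therefore

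$$D(t_\tau)=\log\det(I+\tau H)-\tau\langle A_\tau,H\rangle+o(1).$$

By Step 3, the same formula holds for $\hat t$, with $\tau=1$ and $A$ in place of $A_\tau$. The inequality $e^u\ge\tau(1+u-\log\tau)$ gives

$$\frac{k'}m\sum_j\phi_{t_\tau}(Y_j)\ge Q\tau(1-\log\tau)+\tau\langle A-A_\tau,H\rangle.$$

Thus $F(t_\tau)\ge\Phi(\tau)+o(1)$ and $F(\hat t)=\Phi(1)+o(1)$, where

$$\Phi(\tau)=-\log\det(I+\tau H)+\tau\langle A,H\rangle+Q\tau(1-\log\tau).\tag{A9}$$

Let $h_i$ be the eigenvalues of $H$, and put $b_i=h_i/(1+h_i)$, $h=\|H\|_F$ and $b=h/(1+h)$. Then $\langle A,H\rangle=\sum_ib_i+o(1)$. With $x=1-\tau$, the inequality $F(\hat t)\ge F(t_\tau)$ yields

$$Q\psi(x)\ge\sum_i\chi(1-b_ix)-o(1).$$

The identity

$$\frac1{r^2}\,\chi\Big(1-\frac{rx}{1+r}\Big)=x^2\int_0^1\frac{u\,du}{(1+r)\{1+(1-xu)r\}}$$

shows that its left side decreases in $r>0$. Since $h_i\le h$ and $\sum_ih_i^2=h^2$, we obtain $\sum_i\chi(1-b_ix)\ge\chi(1-bx)$. Also $\sum_ib_i\ge\sum_ih_i/(1+h)\ge b$. Together with (A7), these inequalities give

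$$Q\psi(x)\ge\chi(1-bx)-o(1),\qquad b\le Q\log(k'/Q)+o(1).$$

Pass to a subsequence on which $Q$ and $b$ converge, and denote the limits by the same letters. If $b>0$, then $Q>0$, the constraint in (4) holds, and $k_0\ge Qe^{b/Q}\ge\Psi(b)$. Hence $\limsup\|H\|_F\le B(k_0)$.

*Step 5: attainment when $k_0>0$.* Fix $b$ with $\Psi(b)<k_0$, and put $h=b/(1-b)$. Choose $Q_1>\Pi(b)$ with $Q_1e^{b/Q_1}=k_0$. Place all outliers at a point $y$ with $|y|^2\sim ph/(aQ_1)$.

Along a subsequence on which $Q/Q_1\to\tau$, the matrix $H$ has rank one and its nonzero eigenvalue tends to $\tau h$. By the equality case of (A7) and by (A9),

$$F(\hat t)\to-\log(1+\tau h)+\tau b+Q_1\tau(1-\log\tau),$$

where $0\log0=0$. By (A8), the feasible point $t'=(0,\,I+hyy^\top/|y|^2)$ has

$$F(t')\to-\log(1+h)+b+Q_1.$$

If $\tau<1$, then with $x=1-\tau$ the second limit exceeds the first by $Q_1\psi(x)-\chi(1-bx)>0$. This contradicts the definition of $\hat t$. Hence $\liminf\|H\|_F\ge h$. Letting $h$ increase to $B(k_0)$ completes the proof. □

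### A·4. *Proof of Theorem 1*

Lemma A3 gives existence and local maximality. It also shows that only $\mathcal E$ contributes to $R$.

Let $t^*=(0,qI)$, with matrices $M^*$ and $A^*$, and put

$$U=e^aP_N\{\phi_{t^*}(zz^\top-M^*)\}.$$

Tilting $N_p(0,I)$ by $\phi_{t^*}$ gives $N_p(0,qI)$, so $E(U)=0$. This is the Fisher consistency in Proposition 1 of Ferrari & La Vecchia (2012).

For one observation, the bounded variable $\phi_{t^*}$ tends to $e^{-a}$ in probability, and $\|zz^\top-M^*\|_F^2/p^2\to1$ in $L_1$. This determines $E\|U\|_F^2$. For a unit vector $u$, the summands of $u^\top Uu$ have uniformly subexponential tails. Bernstein's inequality on a $1/4$-net with at most $9^{p+1}$ points then bounds $E\|U\|$. We obtain

$$E\|U\|_F^2\sim p^2/N,\qquad E\|U\|=O\{(p/N)^{1/2}\}.\tag{A10}$$

Since $E\|U\|_F^4=O(p^4)$, Lemma A1 shows that (A10) also holds with the expectations restricted to $\mathcal E$.

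On $\mathcal E$ we have $M_0-M^*=C(A_0)-C(A^*)+\{1+o(1)\}U$. By Lemma A2,

$$\|M_0-M^*-U\|_F=o(\|U\|_F).\tag{A11}$$

Moreover,

$$2\ell=2|\hat\nu|^2+q^{-2}\|\hat\Gamma-qI\|_F^2,\qquad \|M-M^*\|_F^2=2|\hat\nu|^2+\|\hat\Gamma+\hat\nu\hat\nu^\top-qI\|_F^2,$$

and so

$$(2\ell)^{1/2}=\{1+o(1)\}\|M-M^*\|_F+O(|\hat\nu|^2).\tag{A12}$$

Suppose that $k$ is bounded. The first column of (A4) gives $|\hat\nu|\le o(1)+\{\pi\operatorname{tr}(H)\}^{1/2}=o(1)$. Since $|\hat\nu|\le\|M-M^*\|_F$, the last term of (A12) is negligible. Also $|\langle U,H\rangle|\le\|U\|\operatorname{tr}(H)$. Proposition A1(i) and (A11) now give

$$2\ell=\|U\|_F^2+\|H\|_F^2+O(k\|U\|)+o(\|U\|_F^2+k^2).$$

Take expectations, noting that $k(p/N)^{1/2}\le p^{-1/2}(k^2+p^2/N)$ and $k=O\{B(k)\}$. The bound on $\|H\|_F$ and its attainment prove (i).

Suppose that $k\to\infty$. Since $|\hat\nu|^2\le\|M\|$, Proposition A1(ii), (A11) and (A12) give

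$$(2\ell)^{1/2}\le\{1+o(1)\}\|U\|_F+e^{pL+o(k)}.$$

The upper bound follows from $(x+y)^2\le(1+1/k)x^2+(1+k)y^2$. The two point masses in Proposition A1(ii) give, respectively,

$$R\ge e^{2pL-o(k)},\qquad R\ge\{1-o(1)\}d/N-o(1).$$

Averaging these inequalities with weights $1/k$ and $1-1/k$ gives the lower bound. Finally, $d/N$ may be replaced by $d/n$: they are equivalent if $\epsilon_0=0$, and both are negligible otherwise. □

### A·5. *Proof of Theorem 2*

**Proposition A2.** *Let $p\to\infty$, $n/p\to\infty$, $\epsilon\to\epsilon_0\in(0,1/2)$ and $a=p(1-q)/2\to a_0\in[0,\infty]$. Put $L_0=L(a_0,\omega_0)$ if $0<a_0<\infty$ and $\omega_0\le\omega^*(a_0)$, and put $L_0=\infty$ otherwise. For every $0<l<L_0$ there are nonrandom outliers such that, for large $p$ and whatever the other observations, every regular root has $\|\Gamma\|\ge e^{lp}$.*

*Proof.* Regularity means that $\|A\|\le K$. Place the outliers on the first coordinate axis, at coordinates $y_1,\ldots,y_m$. On this axis,

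$$s_t=s_0+(y-y_0)^2/\sigma^2,\qquad \sigma^{-2}=(\Gamma^{-1})_{11}\le K,\qquad 1+s_0+y_0^2/\sigma^2\le K.$$

Let $\pi$ be the total outlier weight at the root, and put

$$c=\sigma(p/a)^{1/2},\qquad u_j=\frac{y_j-y_0}c,\qquad V=\frac{nZ(t)}Ne^{as_0/p},\qquad v=\frac1{1-\pi}.$$

Then $c\ge K^{-1/2}$, $y_0^2/c^2\le aK/p$ and $V\le2e^{aK/p}$. The $j$th outlier has weight $e^{-u_j^2}/(NV)$. We claim that

$$\frac pN\sum_ju_j^2e^{-u_j^2}\le aV,\qquad \frac1N\sum_je^{-u_j^2}=V\Big(1-\frac1v\Big),\qquad V\le ve^{-av(1-K/p)}.\tag{A13}$$

By (A1), the first coordinate of $\sigma\Gamma^{-1}(x-\nu)$ has weighted mean square one. On the axis it equals $(y-y_0)/\sigma$, which gives the first relation. The second relation restates the definition of $\pi$.

For the third, (A1) gives $\sum_iw_is_t(X_i)=p$. By the first relation, the outliers contribute at most one to $\sum_iw_i\{s_t(X_i)-s_0\}$. The other $N$ observations therefore contribute at least $p-s_0-1\ge p-K$. Summing over these observations and using Jensen's inequality,

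$$a(1-K/p)\le\sum_iw_i\log\frac1{NVw_i}\le\frac1v\log\frac vV.$$

This proves (A13).

Suppose that $0<a_0<\infty$ and that, along a subsequence, $N^{-1}\sum_je^{-u_j^2}\to\alpha$ and $V\to V_0>0$. By (A13), $v$ is bounded, and any limit point $v'$ satisfies

$$\alpha\le(v'-1)e^{-a_0v'},\qquad V_0=\alpha+V_0/v'\le\alpha+e^{-a_0v'}.$$

The first inequality gives $\alpha\le\omega^*(a_0)$ and $v'\ge v_\alpha$, where $v_\alpha$ is computed with $a=a_0$. By the second inequality and (6),

$$a_0V_0\le a_0v_\alpha e^{-a_0v_\alpha}=\{\partial L(a_0,\alpha)/\partial\alpha\}^{-1}.\tag{A14}$$

If $0<a_0<\infty$ and $\omega_0>\omega^*(a_0)$, take all $y_j=0$. Then $u_j\to0$, so $\alpha=\omega_0$, and $V$ is bounded away from zero by (A13). This contradicts $\alpha\le\omega^*(a_0)$. Hence no regular root exists for large $p$.

In the remaining cases, take

$$y_j=p^{-1}\exp\{p\Lambda(\omega_0j/m)/2\}.$$

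If $L_0<\infty$, let $\Lambda=\theta L(a_0,\cdot)$ with $l/L_0<\theta<1$. If $a_0$ is $0$ or $\infty$, let $\Lambda(\alpha)=2l\alpha/\omega_0$. In both cases $\Lambda(0)=0$, $\Lambda(\omega_0)>l$, and $\Lambda'$ is continuous and positive on $[0,\omega_0]$. The spacings of the $\log y_j$ are of exact order $p/N=o(1)$, and $y_1/c\to0$.

Suppose that regular roots with $\|\Gamma\|<e^{lp}$ exist along a subsequence. We first show that $y_m/c\to\infty$. Otherwise we may assume that $y_m=O(c)$.

If $a_0>0$, then $\|\Gamma\|\ge\sigma^2=ac^2/p$, which is at least a constant multiple of $y_m^2/p$. If $a_0=0$, then $V$ and all the $u_j$ are bounded, and of order $N/p$ outliers exceed $y_m/2$. By (A1), $\Gamma_{11}+\nu_1^2$ is then at least a constant multiple of $y_m^2/p$. It is at most $K\|\Gamma\|$, because $\nu_1^2\le s_t(0)\Gamma_{11}$. Either case contradicts $\Lambda(\omega_0)>l$.

If $a_0=\infty$, one of the intervals $[c,3c/2]$ and $[5c/2,3c]$ is at distance at least $c/2$ from $y_0$. It contains of order $N/p$ outliers, each with $u_j^2\ge1/4$ and $u_j^2=o(a)$. The first relation in (A13) gives $aV\ge e^{-o(a)}$. The third gives $aV\le e^{-a+o(a)}$, a contradiction.

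If $a_0<\infty$, then $y_0/c\to0$. Pass to a subsequence on which $V\to V_0$ and $N^{-1}\#\{j:y_j\le c\}\to\alpha$. For fixed $T>1$, only $O(N/p)$ outliers lie in $[c/T,cT]$. Letting $T\to\infty$ shows that $N^{-1}\sum_je^{-u_j^2}\to\alpha$.

The logarithms of the outliers in $[c/T,cT]$ have spacing $\{1+o(1)\}p\Lambda'(\alpha)/(2N)$. Treating the first sum in (A13) as a Riemann sum, and then letting $T\to\infty$, gives

$$a_0V_0\ge\frac2{\Lambda'(\alpha)}\int_0^\infty ue^{-u^2}\,du=\frac1{\Lambda'(\alpha)}.$$

This is impossible if $a_0=0$. If $a_0>0$, it contradicts (A14), because $\theta<1$. □

We now prove Theorem 2. Part (i) follows from Theorem 1 and (5). Indeed, $B$ is increasing, $pL\sim k$ as $\epsilon\to0$ by (6), and $e^a/a$ is minimized at $a=1$.

For (ii), the left side of (7) has logarithmic derivative $(v-1)^{-2}\log v>0$. On $(1,e)$ it increases from zero to $(e-1)e^{-e/(e-1)}>0.353>0.26/0.74$. Thus $v_*$ exists and is unique.

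Put $a_*=(\log v_*)/(v_*-1)$. Then $a_*>1/(e-1)$, $v_*<1+1/a_*$ and $(v_*-1)e^{-a_*v_*}=\omega_0$. Hence Theorem 1 applies with $a=a_*$, and $L(a_*,\omega_0)=\log v_*$. This gives $R=v_*^{2p+o(p)}$.

The set of $a>0$ with $\omega_0\le\omega^*(a)$ is an interval. On it, $v_{\omega_0}$ increases with $a$, while $(\log v)/(v-1)$ decreases with $v$. By (6), $\partial L/\partial a$ is negative before $a_*$ and positive after it. Therefore $L_0\ge\log v_*$ for every $a_0\in[0,\infty]$.

Given any sequence $q$, every subsequence has a further subsequence on which $a$ converges in $[0,\infty]$. Proposition A2 applies there with any $0<l<\log v_*$. It follows that the outliers can be chosen so that every regular root has $\|\Gamma\|\ge v_*^{p-o(p)}$. Since $\ell\ge(\|\Gamma\|/q-1)^2/2$, the converse follows. □
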